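\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}\newcommand{\ind}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}\newcommand{\T}{\mathsf T}
\newcommand{\D}{\mathcal D}\newcommand{\El}{\mathcal E}\newcommand{\U}{\mathbb U}
\newcommand{\hL}{\widehat{\boldsymbol\Lambda}}\newcommand{\hT}{\widehat{\boldsymbol T}}

\title{Elliptic Spectra and an Outlier Threshold for\\ Large L-Comoment Matrices under Finite Variance}
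\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sample L-comoment matrix is not symmetric, and its eigenvalues spread into the complex plane when the number $p$ of variables is comparable to the record length $n$. We determine where they lie. Let $p/n\to c\in(0,\infty)$, and let the variables be independent with a common continuous distribution of finite variance. For every fixed order, all eigenvalues, apart from the zeros forced by the rank, approach an explicit filled ellipse. The analogous statement for covariance matrices requires four moments. Adding a fixed block of mutually dependent variables with finite variances creates outlying eigenvalues exactly when a population eigenvalue of the block passes an explicit threshold. For the L-correlation matrix the margins may differ, subject to uniform square integrability. Under independence its analytic linear spectral statistics are then asymptotically normal, which gives tests that need no parametric model and no simulation. For a common H\"older continuous margin we also show that the eigenvalues fill the ellipse and, if $c<1$, that finite variance is necessary. The main tool is an exact orthogonal expansion of the characteristic polynomial over the rank permutations.
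\end{abstract}

\section{Introduction}\label{sec:intro}
L-moments describe a distribution by linear combinations of expected order statistics \citep{Hosking1990}. They are a standard tool when records are short and tails are heavy, as in regional frequency analysis \citep{HoskingWallis1997}. \citet{SerflingXiao2007} extended them to random vectors. Their L-comoment matrices take the place of the covariance matrix and its higher-order relatives, and their L-correlation matrix takes the place of the correlation matrix.

The sampling theory of these statistics has been developed for a fixed number of variables. \citet{ElamirSeheult2004} found the exact covariances of sample L-moments, and \citet{SeenoiPark2026} found those of second and third sample L-comoments. One of the latter results is our starting point. For two independent variables, the estimates in the two directions are correlated, and the correlation does not fade as $n$ grows. It tends to $3/\pi$ at order two for normal margins. A sample L-comoment matrix of pure noise is therefore neither symmetric nor made of uncorrelated entries.

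A network of gauging sites can have as many sites as years of record. Entrywise standard errors then do not tell us which features of the whole matrix are noise, and null distributions of L-comoment statistics are commonly simulated from a fitted model \citep{ChebanaOuarda2007}. For the sample covariance matrix the question has a classical answer. The noise eigenvalues stay near an interval \citep{BaiYin1993}, and dependence produces a separated eigenvalue only above a threshold \citep{BBP2005,BaikSilverstein2006}. That answer needs a finite fourth moment \citep{BSY1988}. For generalized extreme-value (GEV) margins with shape above $1/4$, the largest noise eigenvalue diverges \citep{ABP2009}.

Spectral limits are also known for Spearman's and Kendall's matrices \citep{BaiZhou2008,BaoEtAl2015,BLR2017} and for symmetrized versions of Chatterjee's matrix \citep{DongHanYao2025}. These matrices are symmetric and use ranks only. An L-comoment matrix multiplies unbounded observations by scores of their own ranks. The closest model is the cross-covariance matrix with independent pairs of entries. \citet{ABK2021} found its limiting eigenvalue distribution, which is supported on an ellipse, for complex Gaussian entries. \citet{BBD2021} found its limiting mixed moments when all moments of the entries are finite. Neither result excludes outlying eigenvalues, and we know of no corresponding result for L-comoment matrices.

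This study makes three main contributions. The limits are taken with $p/n\to c\in(0,\infty)$.
\begin{description}[leftmargin=0pt,font=\normalfont\itshape,itemsep=2pt]
\item[First,] we locate the whole spectrum under a second-moment assumption (Theorem~\ref{thm:comoment}). Let $p$ independent variables have a common continuous margin with variance $\sigma^2$ and $m$th L-moment $\rho$, and put $\kappa=\sigma^2/(2m-1)$. Apart from the zeros forced by the rank, all eigenvalues of the $m$th sample L-comoment matrix approach the filled ellipse with
\[
\text{center }\ \rho(1+c)\qquad\text{and semi-axes }\ \sqrt{c/\kappa}\,(\kappa\pm\rho^2).
\]
If an independent block of fixed size with finite variances is added, a population eigenvalue $\theta$ of the block produces an outlier exactly when $|\theta-\rho|>\sqrt{c\kappa}$.
\item[Second,] we prove the same for the L-correlation matrix when the margins differ and their standardized squares are uniformly integrable (Theorem~\ref{thm:correlation}). The margins enter through one number, which can be estimated. Under independence we also obtain a central limit theorem for analytic linear spectral statistics (Corollary~\ref{cor:test}).
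\item[Third,] we show that the first result is sharp for independent variables with a common H\"older continuous margin. The eigenvalues fill the ellipse (Theorem~\ref{thm:bulk}). If the variance is infinite and $c<1$, the spectral radius diverges (Theorem~\ref{thm:necessary}). For GEV margins the critical shape thus moves from $1/4$ to $1/2$.
\end{description}

We follow the strategy of \citet{BCG2022}, who bounded the spectral radius of a matrix with iid entries by showing that its normalized characteristic polynomial has a limit without zeros. They also predicted a mixed moment condition for correlated entries, similar to our condition (C2). \citet{FrancoisGZ2023} treated the Gaussian elliptic ensemble in this way, and \citet{ORourkeRenfrew2014} studied outliers of elliptic matrices under four moments. The new ingredients here are a variance bound for every Hoeffding component of the determinant under random permutations, and a bound for Laguerre polynomials with matching weights. Both hold in finite samples.

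Section~\ref{sec:def} sets up the matrices and their permutation representation. Section~\ref{sec:exact} gives the finite-sample results, and Section~\ref{sec:limit} the limit theorems. Section~\ref{sec:sharp} concerns sharpness. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain a discussion and a summary. The longer asymptotic arguments are in the appendices.

\section{L-comoment matrices and their permutation representation}\label{sec:def}

\subsection{Definitions}
We observe $n$ iid random vectors with continuous margins. Let $X_{ij}$ be the $i$th observation of variable $j$, and let $R_{ij}$ be its rank within that variable. Write $P_{m-1}(x)=\sum_lp^*_{m-1,l}x^l$ for the shifted Legendre polynomial of degree $m-1$. If $X$ has distribution function $F$, its $m$th L-moment is $\lambda_m(F)=\E[XP_{m-1}\{F(X)\}]$. Throughout, $m\ge2$ is fixed and $n\ge\max(m,4)$.

\begin{definition}[L-comoment and L-correlation matrices]
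The $m$th sample L-comoment matrix $\hL_m$ has entries
\[
\widehat\lambda_m^{[jk]}=\sum_{i=1}^nX_{ij}\,w_{m,R_{ik}},\qquad
w_{m,q}=\frac1n\sum_{l=0}^{m-1}p^*_{m-1,l}\binom{q-1}l\Big/\binom{n-1}l .
\]
The sample L-correlation matrix $\hT$ has entries $\widehat\lambda_2^{[jk]}/\widehat\lambda_2^{[jj]}$. The population matrices are obtained by using $\E[X_{1j}P_{m-1}\{F_k(X_{1k})\}]$ in place of $\widehat\lambda_m^{[jk]}$, where $F_k$ is the margin of variable $k$.
\end{definition}

Each $\widehat\lambda_m^{[jk]}$ is an unbiased U-statistic of order $m$, and its kernel is square integrable when the variances are finite \citep{SerflingXiao2007}. The weight vector $w_m$ sums to zero and satisfies
\begin{equation}\label{eq:weights}
\max_q|nw_{m,q}-P_{m-1}(q/n)|=O(n^{-1}),\qquad n\|w_m\|^2\to\frac1{2m-1}.
\end{equation}
At order two, $\|w_2\|^2=(n+1)/\{3n(n-1)\}$.

Our limit theorems concern the following model.
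\begin{enumerate}[label=(M)]
\item There are $h+p$ variables, where $h\ge0$ is fixed and $p/n\to c\in(0,\infty)$. The first $h$ variables, called the block, have a fixed joint distribution with finite variances. The other $p$ variables, called the noise variables, are independent of each other and of the block.
\end{enumerate}
The case $h=0$ is complete independence. The index $j=1,\ldots,p$ will refer to the noise variables. We put
\[
N=n-1,\qquad c_n=p/N,\qquad d=\min(p,N).
\]
The matrices have rank at most $N$, so at least $(h+p-N)_+$ eigenvalues vanish. The eigenvalues left after deleting this many zeros are called \emph{nontrivial}. We write $(x)_l=x(x-1)\cdots(x-l+1)$, and $e_l$ denotes the $l$th elementary symmetric polynomial. The letter $C$ denotes constants that do not depend on $n$.

\subsection{The ellipse}
For $\rho\in\mathbb R$ and $\kappa>0$ with $\rho^2\le\kappa$, define
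\begin{equation}\label{eq:ellipse}
\El(\rho,\kappa,c)=\bigl\{\rho(1+c)+\kappa^{1/2}\zeta+\rho^2\kappa^{-1/2}\,\overline\zeta:\ \zeta\in\mathbb C,\ |\zeta|\le\sqrt c\bigr\}.
\end{equation}
This is the filled ellipse of Section~\ref{sec:intro}. Its foci are $\rho(1\pm\sqrt c)^2$, and it is a segment when $\rho^2=\kappa$. Let $\U=\{u\in\mathbb C:|u|<(c\kappa)^{-1/2}\}$. The Joukowsky map
\begin{equation}\label{eq:map}
z(u)=\frac{(1+\rho u)(1+c\rho u)}u
\end{equation}
sends $\U\setminus\{0\}$ conformally onto the complement of $\El(\rho,\kappa,c)$.

\begin{definition}[Spectral type]\label{def:type}
Let $\Theta$ be an $h\times h$ matrix. List its eigenvalues with $|\theta-\rho|>\sqrt{c\kappa}$ as $\theta_1,\ldots,\theta_{h'}$, with algebraic multiplicity. A sequence of random matrices has \emph{spectral type} $(\rho,\kappa,\Theta)$ if its nontrivial eigenvalues can be numbered $z_1,z_2,\ldots$ so that
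\[
z_l\xrightarrow{p}\theta_l+\frac{c\rho\,\theta_l}{\theta_l-\rho}\quad(l\le h'),\qquad
\max_{l>h'}\dist\{z_l,\El(\rho,\kappa,c)\}\xrightarrow{p}0 .
\]
\end{definition}
The first $h'$ limits are the points $z\{1/(\theta_l-\rho)\}$, so they lie outside the ellipse.

\subsection{Permutation representation}\label{subsec:perm}
Let $V$ be the space of vectors in $\mathbb R^n$ with zero sum, and let $\Pi$ be the orthogonal projection onto $V$. Fix vectors $a_j,b_j\in V$ with $\|b_j\|=1$, $j=1,\ldots,p$, and fix $n\times h$ matrices $A^0,B^0$ with columns in $V$. For independent uniform permutations $\pi_1,\ldots,\pi_p$, put $A_j(i)=a_j\{\pi_j(i)\}$, $B_j(i)=b_j\{\pi_j(i)\}$, and
\begin{equation}\label{eq:L}
L=(A^0,A_1,\ldots,A_p)^\T(B^0,B_1,\ldots,B_p).
\end{equation}
Three numbers are attached to column $j$:
\begin{equation}\label{eq:params}
\rho_j=a_j^\T b_j,\qquad\kappa_j=\|a_j\|^2,\qquad\eta_j=n\sum_{i=1}^na_j(i)^2b_j(i)^2 .
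\end{equation}
Their averages over $j$ are $\bar\rho$, $\bar\kappa$, and $\bar\eta$.

Under (M), condition on the block and on the order statistics $X_{1:n,j}<\cdots<X_{n:n,j}$ of each noise variable. The rank vectors of the noise variables are then independent uniform permutations. Hence $\hL_m$ has the form \eqref{eq:L} with
\begin{equation}\label{eq:ab}
a_j(q)=\|w_m\|(X_{q:n,j}-\overline X_j),\qquad b_j=w_m/\|w_m\|,
\end{equation}
and with $A^0,B^0$ built in the same way from the observed block. Here $\rho_j=\widehat\lambda_m^{[jj]}$ and $\kappa_j=N\|w_m\|^2S_j^2$, where $S_j^2$ is the sample variance. For $\hT$, take $m=2$ and divide each $a_j$, and each column of $A^0$, by the corresponding sample L-scale. Then $\rho_j=1$ for all $j$.

\section{Exact finite-sample structure of the characteristic polynomial}\label{sec:exact}
In this section expectations refer to the permutations in \eqref{eq:L}, except in Corollary~\ref{cor:mean}. We first expand the determinant into uncorrelated terms. Each term is a random coefficient times a deterministic polynomial, and we bound the two factors separately.

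\subsection{Orthogonal expansion}
For $n\times n$ matrices $M_1,\ldots,M_r$, define
\begin{equation}\label{eq:D}
\D(M_1,\ldots,M_r)=\sum_{\sigma\in\mathfrak S_r}\sgn(\sigma)\sum_{i_1,\ldots,i_r}\prod_{l=1}^rM_l(i_l,i_{\sigma(l)}),
\end{equation}
with value one when $r=0$. This form is symmetric and multilinear. We use three further properties.
\begin{enumerate}[label=(D\arabic*)]
\item Terms with a repeated index cancel in pairs. The remaining terms correspond to systems of vertex-disjoint directed cycles in $\{1,\ldots,n\}$, loops allowed, whose edges are labeled $1,\ldots,r$.
\item $\D(y_1x_1^\T,\ldots,y_rx_r^\T)=\det(x_l^\T y_{l'})_{l,l'}$. By multilinearity, $\D$ vanishes if $r>N$ and $M_l=\Pi M_l\Pi$ for all $l$.
\item If $M_l=\Pi M_l\Pi$ for all $l$, then $\D(M_1,\ldots,M_r,\Pi)=(N-r)\D(M_1,\ldots,M_r)$. Indeed, the inner sum in \eqref{eq:D} is a product of traces over the cycles of $\sigma$. The new argument is either a fixed point, which gives the factor $N$, or is inserted in one of $r$ places, which changes the sign.
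\end{enumerate}

The mean of $B_jA_j^\T$ is invariant under permutations, has zero row sums, and has trace $\rho_j$. It therefore equals $\rho_j\Pi/N$, and the matrices
\[
W_j=B_jA_j^\T-\rho_j\Pi/N
\]
are independent with mean zero and trace zero. For $S\subset\{1,\ldots,p\}$, let $W_S$ be the list $(W_j)_{j\in S}$. For $H\subset\{1,\ldots,h\}$, let $Y_H$ be the list $(B^0_lA_l^{0\T})_{l\in H}$. With $r=|S|$ and $r+k\le N$, define
\begin{equation}\label{eq:Q}
Q_S^{(k)}(z)=\sum_{l=0}^{d-r}(-1)^l\,e_l(\rho_j:j\notin S)\,\frac{(N-r-k)_l}{N^l}\,z^{d-r-l}.
\end{equation}

\begin{theorem}[Exact component expansion]\label{thm:expansion}
For all $n$, $p$, and $h$,
\begin{equation}\label{eq:expansion}
z^{d-p}\det(zI-L)=\sum_{|H|+|S|\le N}(-1)^{|H|+|S|}z^{h-|H|}\,\D(Y_H,W_S)\,Q_S^{(|H|)}(z).
\end{equation}
Terms with different sets $S$ are orthogonal, and terms with $S\ne\varnothing$ have mean zero.
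\end{theorem}
\begin{proof}
Expand the determinant in principal minors. By (D2), the minor on $H$ and a set $T$ of noise variables is $\D\{Y_H,(B_jA_j^\T)_{j\in T}\}$. Substitute $B_jA_j^\T=W_j+\rho_j\Pi/N$ and apply (D3). The minor becomes
\[
\sum_{S\subset T}\D(Y_H,W_S)\,\frac{(N-|H|-|S|)_{|T\setminus S|}}{N^{|T\setminus S|}}\prod_{j\in T\setminus S}\rho_j .
\]
Summing over $T\supset S$ gives \eqref{eq:expansion}. If $j$ belongs to exactly one of two sets $S$, the product of the two terms is linear in $W_j$ and so has mean zero. The same argument applies to a single term.
\end{proof}

\begin{corollary}[Exact mean]\label{cor:mean}
For $p$ independent variables with continuous margins $F_1,\ldots,F_p$ and finite means,
\[
\E\det(zI-\hL_m)=\sum_{l=0}^p(-1)^l\frac{(N)_l}{N^l}\,e_l\{\lambda_m(F_1),\ldots,\lambda_m(F_p)\}\,z^{p-l},
\qquad\E\det\hT=\frac{(N)_p}{N^p}.
\]
\end{corollary}
\begin{proof}
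Keep the term $S=\varnothing$ in \eqref{eq:expansion}. For $\hL_m$, average over the independent unbiased estimates $\rho_j$. For $\hT$, put $\rho_j=1$.
\end{proof}

For $p=2$ the corollary says that $\E(\widehat\lambda_m^{[12]}\widehat\lambda_m^{[21]})=\lambda_m(F_1)\lambda_m(F_2)/(n-1)$, in agreement with \citet[Theorem~3.4]{SeenoiPark2026}. That the mean characteristic polynomial of a sum of independent rank-one matrices depends only on their means is familiar from \citet{MSS2015}.

\subsection{Variances of the components}
For a real matrix $M$, let $M_0$ be its diagonal part, and let $M_+$ and $M_-$ be the symmetric and antisymmetric parts of $M-M_0$. The Frobenius inner product is denoted by $\langle\cdot,\cdot\rangle$.

\begin{lemma}[Covariance of one column]\label{lem:cov}
For each $j$ there are $\gamma_+,\gamma_-\ge0$ such that, for every real $M$,
\begin{equation}\label{eq:cov}
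\E\langle W_j,M\rangle^2\le\gamma_+\|M_+\|_F^2+\gamma_-\|M_-\|_F^2+\frac{2\eta_j}{nN}\|M_0\|_F^2,
\qquad\frac{\gamma_++\gamma_-}2\le\frac{\kappa_j+2\eta_j/n}{n(n-3)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal H_+$ and $\mathcal H_-$ be the spaces of symmetric and antisymmetric matrices with zero diagonal and zero row sums. Under simultaneous permutation of rows and columns they are the irreducible representations of shapes $(n-2,2)$ and $(n-2,1,1)$ \citep{Diaconis1988}. Their dimensions are $n(n-3)/2$ and $(n-1)(n-2)/2$, and neither occurs in the space of diagonal matrices.

Write $M-M_0=M_+'+M_-'+M''$, where $M'_\pm$ is the projection onto $\mathcal H_\pm$. The off-diagonal entries of $M''$ have the form $x_i+y_{i'}$. Put $g=x+y$. The symmetric part of $M''$ is a projection of $M_+$ and has entries $(g_i+g_{i'})/2$. Hence $\|g\|^2\le2\|M_+\|_F^2/(n-2)$. Since the rows and columns of $W_j$ sum to zero,
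\[
\langle W_j,M\rangle=\langle W_j,M_+'\rangle+\langle W_j,M_-'\rangle+\sum_iW_j(i,i)\{M(i,i)-g_i\}.
\]
By Schur's lemma the three terms are uncorrelated, and the first two have variances $\gamma'_\pm\|M'_\pm\|_F^2$. Here $\gamma_\pm'\dim\mathcal H_\pm$ is the squared norm of the projection of $b_ja_j^\T$ onto $\mathcal H_\pm$. Therefore $\gamma'_++\gamma'_-\le2\kappa_j/\{n(n-3)\}$.

The third term is a linear permutation statistic with scores $a_j(i)b_j(i)-\rho_j/n$. Its variance is at most
\[
\frac{\eta_j}{nN}\sum_i\{M(i,i)-g_i\}^2\le\frac{\eta_j}{nN}\Bigl(2\|M_0\|_F^2+\frac4{n-2}\|M_+\|_F^2\Bigr).
\]
Take $\gamma_-=\gamma_-'$ and $\gamma_+=\gamma_+'+4\eta_j/\{nN(n-2)\}$, and use $N(n-2)\ge n(n-3)$.
\end{proof}

For $0\le k\le d$, define
\begin{equation}\label{eq:omega}
\alpha_k=\frac{\{(p-k)(N-k)\}^{1/2}}N,\qquad\omega_k=\alpha_0\cdots\alpha_{k-1}=\frac{\{(p)_k(N)_k\}^{1/2}}{N^k}.
\end{equation}

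\begin{theorem}[Variance bound for all components]\label{thm:variance}
Let $2/n\le\varepsilon\le1$ and $1\le r\le d$. Then
\begin{equation}\label{eq:variance}
\sum_{|S|=r}\E\,\D(W_S)^2\le\mathcal B_r:=(r+1)^{2/\varepsilon}\,\omega_r^2\Bigl\{\frac{N^2(\bar\kappa+\varepsilon\bar\eta)}{n(n-3)}\Bigr\}^r .
\end{equation}
Moreover, for every $H\subset\{1,\ldots,h\}$,
\begin{equation}\label{eq:block}
\sum_{|S|=r}\E\{\D(Y_H,W_S)-\D(Y_H)\D(W_S)\}^2\le\frac{Cr^{h+1}}n\,\mathcal B_r,
\end{equation}
where $C$ depends only on $h$ and on a bound for $\|A^0\|_F$ and $\|B^0\|_F$.
\end{theorem}
\begin{proof}
\emph{Step 1 (Gaussian comparison).} Let $G_1,\ldots,G_p$ be independent centered Gaussian matrices whose covariance forms are the upper bounds in \eqref{eq:cov}. Replacing the $W_j$ by the $G_j$ one at a time can only increase the second moment of a multilinear form. The diagonal entries of $G_j$ and its pairs of transposed entries are independent. Put $\beta_j=(\kappa_j+\varepsilon\eta_j)/\{n(n-3)\}$. The off-diagonal entries have variance at most $\beta_j$, and the diagonal entries have variance at most $(2/\varepsilon)\beta_j$.

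\emph{Step 2 (counting cycles).} Expand $\E\,\D(G_S)^2$ by (D1). Two systems of cycles are correlated only if each label occupies the same undirected edge in both. The second system then arises from the first by reversing some cycles. A loop costs a factor $2/\varepsilon$, and a longer cycle has two orientations. With $\operatorname{cyc}(\sigma)$ the number of cycles of $\sigma$, we obtain
\begin{equation}\label{eq:cyc}
\E\,\D(W_S)^2\le(n)_r\sum_{\sigma\in\mathfrak S_r}(2/\varepsilon)^{\operatorname{cyc}(\sigma)}\prod_{j\in S}\beta_j .
\end{equation}
For $x\ge2$ we have $\sum_\sigma x^{\operatorname{cyc}(\sigma)}=x(x+1)\cdots(x+r-1)\le r!\,(r+1)^{x-1}$. Also $(n)_r\le(r+1)(N)_r$, and Maclaurin's inequality gives $\sum_{|S|=r}\prod_{j\in S}\beta_j\le\binom pr\bar\beta^r$. Thus the right-hand sides of \eqref{eq:cyc} sum to at most $\mathcal B_r$.

\emph{Step 3 (the block).} The difference in \eqref{eq:block} is a multilinear form $\sum_e\tau(e)\prod_{j\in S}W_j(e_j)$. Here $e$ runs over labeled systems of vertex-disjoint directed cycles and $l\le h$ directed paths, which remain when the edges labeled by $H$ are deleted. Let $\phi(i)$ be the sum of the absolute entries in row $i$ of $(A^0,B^0)$, so that $\|\phi\|\le C$.

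Suppose $l\ge1$. The edges labeled by $H$ can complete $e$ in a bounded number of patterns. Each end $i$ of a path contributes at most $\phi(i)$, and summing over each new vertex contributes at most $\|\phi\|^2$. Hence $\tau(e)^2\le C\prod\phi(i)^2$, with the product over the $2l$ ends.

Suppose $l=0$, and let $I$ be the vertex set of $e$. Up to sign, $\tau(e)$ is the change in the determinant $\D(Y_H)$ when the rows in $I$ are deleted from $A^0$ and $B^0$. Hence $\tau(e)^2\le C\sum_{i\in I}\phi(i)^2$.

Both bounds are unchanged when a component is reversed, so we may repeat Step~2. Fix the labeled shape of $e$ and sum the bound over the positions of its $r+l$ vertices. The result is at most $C(n)_{r-l}\le C(n)_r\,r/n$ for $l\ge1$, and at most $C(n)_r\,r/n$ for $l=0$. Closing each path into a cycle turns a shape into a permutation $\sigma$, and each $\sigma$ arises from at most $r^l$ shapes with $l$ paths. The second moment is therefore at most $Cr^{h+1}/n$ times the right-hand side of \eqref{eq:cyc}.
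\end{proof}

\begin{remark}[Why two moments suffice]\label{rem:two}
The only mixed fourth-order quantity in \eqref{eq:variance} is $\bar\eta$. For a covariance matrix, $a_j$ and $b_j$ are proportional and $\eta_j$ is essentially a sample fourth moment. For L-comoments, $\sqrt n\,b_j$ is bounded by \eqref{eq:weights}, so that $\eta_j\le C\kappa_j$.
\end{remark}

\subsection{The deterministic factors}
If all $\rho_j$ equal $\bar\rho$ and $|S|=k$, then $Q_S^{(0)}$ is the monic, rescaled Laguerre polynomial
\begin{equation}\label{eq:q}
q_k(z)=\sum_{l=0}^{d-k}\Bigl(-\frac{\bar\rho}N\Bigr)^l\,l!\binom{p-k}l\binom{N-k}l z^{d-k-l},\qquad0\le k\le d.
\end{equation}
The next bound carries the same weights $\omega_k$ as \eqref{eq:variance}. It is the source of the ellipse.

\begin{proposition}[Laguerre polynomials outside an ellipse]\label{prop:laguerre}
Let $s>|\bar\rho|$, and let $z$ be at distance $\delta>0$ from $\El(\bar\rho,s^2,c_n)$. Then $q_0(z)\ne0$ and
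\begin{equation}\label{eq:laguerre}
\sum_{k=1}^ds^{2k}\omega_k^2\Bigl|\frac{q_k(z)}{q_0(z)}\Bigr|^2\le\frac{s^2c_n}{\delta^2}.
\end{equation}
\end{proposition}
\begin{proof}
The three-term recurrence of the Laguerre polynomials reads
\begin{equation}\label{eq:recurrence}
q_{k-1}=\Bigl\{z-\bar\rho\Bigl(1+c_n-\frac{2k-1}N\Bigr)\Bigr\}q_k-\bar\rho^2\alpha_k^2q_{k+1},\qquad1\le k\le d,
\end{equation}
where $q_d=1$ and $\alpha_d=0$. Put $x_k=s^k\omega_kq_k(z)$ and $x=(x_1,\ldots,x_d)^\T$. Then $(zI-J)x=(s\sqrt{c_n}\,q_0(z),0,\ldots,0)^\T$, where $J$ is tridiagonal with
\[
J_{kk}=\bar\rho\Bigl(1+c_n-\frac{2k-1}N\Bigr),\qquad J_{k+1,k}=s\alpha_k,\qquad J_{k,k+1}=\frac{\bar\rho^2\alpha_k}s.
\]
For a unit vector $y\in\mathbb C^d$, set $t=N^{-1}\sum_k(k-\tfrac12)|y_k|^2$ and $\zeta=\sum_k\alpha_k\overline y_{k+1}y_k$. Since $\alpha_k\le\sqrt{c_n}-k/N$, we have
$|\zeta|\le\sum_k\tfrac12(\alpha_{k-1}+\alpha_k)|y_k|^2\le\sqrt{c_n}-t$. Furthermore,
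\[
y^*Jy=\bar\rho(1+c_n)+s\zeta'+\frac{\bar\rho^2}s\,\overline{\zeta'},\qquad\zeta'=\zeta-\frac{2\bar\rho\,t}{s+\bar\rho^2/s},
\]
and $|\zeta'|\le|\zeta|+t\le\sqrt{c_n}$. Thus $y^*Jy\in\El(\bar\rho,s^2,c_n)$. Taking $y=x/\|x\|$ gives $\delta\|x\|\le\|(zI-J)x\|=s\sqrt{c_n}\,|q_0(z)|$. Both claims follow, because $x_d\ne0$.
\end{proof}

\section{Limiting spectrum and outlier threshold}\label{sec:limit}

\subsection{The permutation limit}
Put $t_j=\rho_j-\bar\rho$. We impose four conditions on a sequence of models \eqref{eq:L} with fixed $h$.
\begin{enumerate}[label=(C\arabic*)]
\item $c_n\to c\in(0,\infty)$, $\bar\rho\to\rho$, and $\bar\kappa\to\kappa\in(0,\infty)$. The norms $\|A^0\|_F$ and $\|B^0\|_F$ are bounded, and $A^{0\T}B^0\to\Theta$.
\item $\bar\eta$ is bounded.
\item $\max_j|t_j|\to0$ and $\sum_jt_j^2\to\nu<\infty$.
\item The entries are uniformly square integrable, in the sense that
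\[
\lim_{K\to\infty}\limsup_n\frac1p\sum_{j,i}\bigl[a_j(i)^2\ind\{\sqrt n|a_j(i)|>K\}+b_j(i)^2\ind\{\sqrt n|b_j(i)|>K\}\bigr]=0.
\]
\end{enumerate}
The Cauchy--Schwarz inequality gives $\rho^2\le\kappa$. Let $g_2,g_3,\ldots$ be independent, with
\begin{equation}\label{eq:Xi}
g_k\sim N(0,v_k),\quad v_k=\frac{c^k(\kappa^k+\rho^{2k})}k,\qquad
\Xi(u)=\exp\sum_{k\ge2}\Bigl(g_ku^k-\frac{v_k}2u^{2k}\Bigr).
\end{equation}
Almost surely the series converges on $\U$, so that $\Xi$ is analytic and has no zeros there.

\begin{theorem}[Limit of the characteristic polynomial]\label{thm:charpoly}
Assume (C1)--(C4). With $z=z(u)$, the functions
\[
f_n(u)=\frac{u^hz^{d-p}\det(zI-L)}{q_0(z)}
\]
converge in distribution, in the uniform norm on each closed disc $\{|u|\le u_0\}\subset\U$, to
\begin{equation}\label{eq:limit}
\Xi(u)\,e^{-\nu u^2/2}\,(1+c\rho u)^h\det\{I-u(\Theta-\rho I)\}.
\end{equation}
Consequently $L$ has spectral type $(\rho,\kappa,\Theta)$.
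\end{theorem}

The proof uses two lemmas, which are proved in Appendices~\ref{app:factors} and~\ref{app:gauss}. Both assume (C1)--(C4).

\begin{lemma}[Limit of the deterministic factors]\label{lem:factors}
Fix $k\le h$ and a closed disc $\{|u|\le u_0\}\subset\U$, and put $\psi_S^{(k)}=Q_S^{(k)}/q_0$. There are $s>\sqrt\kappa$ and $C$ such that, for large $n$ and all $S$ with $r=|S|\le N-k$,
\[
|\psi_S^{(k)}\{z(u)\}|\le Cs^{-r}\omega_r^{-1}\qquad(|u|\le u_0).
\]
For fixed $r$, $\psi_S^{(k)}\{z(u)\}\to u^r(1+c\rho u)^ke^{-\nu u^2/2}$ uniformly in $S$ and $|u|\le u_0$.
\end{lemma}

\begin{lemma}[Limit of the random coefficients]\label{lem:gauss}
Put $\xi_r=\sum_{|S|=r}\D(W_S)$. The variables $(-1)^r\xi_r$, $r\ge0$, converge in finite-dimensional distributions to the Taylor coefficients of $\Xi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:charpoly}]
By Theorem~\ref{thm:expansion},
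\[
f_n(u)=\sum_H(-u)^{|H|}(uz)^{h-|H|}\sum_S(-1)^{|S|}\D(Y_H,W_S)\,\psi_S^{(|H|)}(z),
\]
and $uz$ is bounded on $\U$. Take $s$ from Lemma~\ref{lem:factors} for a slightly larger disc, and fix $s_1\in(\sqrt\kappa,s)$. By (C2) we can choose $\varepsilon$ in Theorem~\ref{thm:variance} so small that $r^{h+1}\mathcal B_r\le Cs_1^{2r}\omega_r^2$ for all $r$ and all large $n$.

By orthogonality, the terms with $|S|>R$ have total mean square at most $C\sum_{r>R}(s_1/s)^{2r}$. In the terms with $|S|\le R$, replace $\D(Y_H,W_S)$ by $\D(Y_H)\D(W_S)$, and replace $\psi_S^{(|H|)}$ by its limit. By \eqref{eq:variance}, \eqref{eq:block}, and orthogonality, the mean square error tends to zero. These bounds are uniform on the larger disc. Cauchy's formula turns them into mean square bounds for the supremum over $|u|\le u_0$.

By (D2), $\D(Y_H)$ tends to the principal minor of $\Theta$ on $H$. The terms with $|S|\le R$ therefore reduce to
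\[
e^{-\nu u^2/2}\det\{uzI-u(1+c\rho u)\Theta\}\sum_{r\le R}(-u)^r\xi_r .
\]
Apply Lemma~\ref{lem:gauss}, let $R\to\infty$, and use \eqref{eq:map}. This gives \eqref{eq:limit}.

By Skorokhod's representation and Hurwitz's theorem, the zeros of $f_n$ in compact subsets of $\U$ converge to those of \eqref{eq:limit}, with multiplicity. The determinant in \eqref{eq:limit} vanishes in $\U$ at the points $1/(\theta_l-\rho)$, $l\le h'$. The factor $(1+c\rho u)^h$ vanishes in $\U$ exactly when $c>1$ and $0\notin\El(\rho,\kappa,c)$. Its zero then corresponds to $z=0$ and accounts for the $h$ trivial eigenvalues not removed by $z^{d-p}$. Finally, the points at a given positive distance or more from the ellipse lie in the image of some disc $\{|u|\le u_0\}$. This proves the last assertion.
\end{proof}

\subsection{L-comoment and L-correlation matrices}
We now state the two main results.

\begin{theorem}[Spectrum of an L-comoment matrix]\label{thm:comoment}
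Assume (M), and let the noise variables have a common continuous margin $F$ with variance $\sigma^2<\infty$. Then $\hL_m$ has spectral type $(\rho,\kappa,\Theta)$, where
\begin{equation}\label{eq:rhokappa}
\rho=\lambda_m(F),\qquad\kappa=\frac{\sigma^2}{2m-1},
\end{equation}
and $\Theta$ is the $m$th population L-comoment matrix of the block.
\end{theorem}
\begin{proof}
Use the conditional representation \eqref{eq:ab}. Condition (C1) holds in probability by the laws of large numbers for sample variances and U-statistics. Condition (C2) then follows from Remark~\ref{rem:two}.

The variables $\sqrt n(\rho_j-\rho)$ are identically distributed and converge in distribution, and their second moments converge to that of the limit \citep{Hoeffding1948}. Their squares are therefore uniformly integrable. Hence $\E\sum_jt_j^2=O(1)$, and $p\Pr(|\rho_1-\rho|>\delta)\to0$ for each $\delta>0$. The latter gives $\max_j|t_j|\xrightarrow{p}0$.

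In (C4), the terms with $b_j$ vanish for large $K$. The squares $(X_{ij}-\overline X_j)^2$ are uniformly integrable, so the mean of the remaining average tends to zero as $K\to\infty$, uniformly in $n$. Given $\delta>0$, choose $K_l$ so that this mean is at most $\delta4^{-l}$. With probability at least $1-\delta$, the average at level $K_l$ is at most $2^{-l}$ for every $l\ge1$.

We thus obtain sets of conditioning values, of probability at least $1-2\delta$ for large $n$, with the following property. Any sequence of values chosen from these sets satisfies (C1), (C2), and (C4), has $\max_j|t_j|\to0$, and has $\sum_jt_j^2$ bounded. Theorem~\ref{thm:charpoly} applies along every subsequence on which $\sum_jt_j^2$ converges, and the spectral type does not involve $\nu$. The conditional conclusion therefore holds uniformly over these sets. Letting $\delta\to0$ completes the proof.
\end{proof}

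\begin{theorem}[Spectrum of the L-correlation matrix]\label{thm:correlation}
Assume (M). Let the noise variables have continuous margins $F_j$, which may depend on $n$, with means $\mu_j$ and variances $\sigma_j^2$. Suppose that the variables $(X_{1j}-\mu_j)^2/\lambda_2(F_j)^2$ are uniformly integrable over $j$ and $n$, and that
\[
\frac1p\sum_{j=1}^p\frac{\sigma_j^2}{3\lambda_2(F_j)^2}\to\kappa .
\]
Then $\hT$ has spectral type $(1,\kappa,\Theta)$, where $\Theta$ is the population L-correlation matrix of the block. Moreover,
\begin{equation}\label{eq:kappahat}
\widehat\kappa=\frac{n+1}{3np}\sum_{j=1}^p\frac{S_j^2}{(\widehat\lambda_2^{[jj]})^2}\xrightarrow{p}\kappa .
\end{equation}
\end{theorem}
\begin{proof}
Changing the location and scale of a variable changes $\hT$ by a diagonal similarity. We may therefore take $\mu_j=0$ and $\lambda_2(F_j)=1$. Each $\widehat\lambda_2^{[jj]}$ is a U-statistic whose kernel is nonnegative, with mean one and uniformly bounded variance. Truncate the kernel at a level that leaves its mean above $3/4$. The inequality of \citet{Hoeffding1963} then gives $\Pr(\widehat\lambda_2^{[jj]}<1/2)\le e^{-n/C}$. Hence, with probability tending to one, all $p$ sample L-scales are at least $1/2$.

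On this event $\sqrt n|a_j(q)|\le C|X_{q:n,j}-\overline X_j|$, and (C4) follows as before. Uniform integrability gives $\max_j\E|S_j^2-\sigma_j^2|\to0$, and $\max_j\Var(\widehat\lambda_2^{[jj]})\to0$. Therefore $\bar\kappa=\widehat\kappa\xrightarrow{p}\kappa$. Since $\rho_j=1$, condition (C3) holds with $\nu=0$. The rest of the proof is that of Theorem~\ref{thm:comoment}.
\end{proof}

Including the $h$ block variables in \eqref{eq:kappahat} does not change the limit, so the block need not be known.

\begin{remark}[The role of the margins]
By Corollary~\ref{cor:mean}, the ratio $\rho^2/\kappa$ in \eqref{eq:rhokappa} is the limiting correlation between the two directions. The ratio of the axes of the ellipse is $(\kappa-\rho^2)/(\kappa+\rho^2)$. The correlation $3/\pi$ of \citet{SeenoiPark2026} thus gives the axis ratio $(\pi-3)/(\pi+3)$.

For $\hT$, the value of $\kappa$ is $1$ for uniform margins, $\pi/3$ for normal margins, and $(2-\xi)^2/\{3(1-2\xi)\}$ for generalized Pareto margins with shape $\xi<1/2$. An outlier appears at $\theta+c\theta/(\theta-1)$, which is the location found by \citet{BaikSilverstein2006} for covariance matrices. The noise margins do not affect this location. They raise the threshold for $|\theta-1|$ from $\sqrt c$ to $\sqrt{c\kappa}$.
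\end{remark}

\subsection{Tests of complete independence}
\begin{corollary}[Linear spectral statistics]\label{cor:test}
Assume the conditions of Theorem~\ref{thm:correlation} with $h=0$, and put $v_k=c^k(\kappa^k+1)/k$.
\begin{enumerate}[label=(\alph*)]
\item Let $\varphi$ be analytic on a neighborhood of $\El(1,\kappa,c)$ and real on the real axis. Let $\varphi_k$ be the coefficient of $u^{-k}$ in the Laurent series of $\varphi\{z(u)\}$ near the boundary of $\U$. Let $z_1,\ldots,z_d$ be the nontrivial eigenvalues of $\hT$, and let $x_1,\ldots,x_d$ be the zeros of $q_0$ with $\bar\rho=1$. Then
\[
\sum_{l=1}^d\{\varphi(z_l)-\varphi(x_l)\}\xrightarrow{d}N\Bigl(\sum_{k\ge2}kv_k\varphi_{2k},\ \sum_{k\ge2}k^2v_k\varphi_k^2\Bigr).
\]
\item If $c\kappa<1$, then $\det\hT>0$ with probability tending to one, and
\[
\frac{\log\det\hT-\sum_{l=1}^{p-1}\log(1-l/N)+\widehat v/2}{\widehat v^{1/2}}\xrightarrow{d}N(0,1),
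\]
where $\widehat v=-\log(1-c_n\widehat\kappa)-\log(1-c_n)-c_n(1+\widehat\kappa)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The preceding proof also shows that $f_n$ converges in distribution to $\Xi$. Take a circle $|u|=u_0$ close to the boundary of $\U$. With probability tending to one, its image encloses all $z_l$ and $x_l$. The map \eqref{eq:map} reverses the orientation of the circle, so the sum in (a) equals
\[
-\frac1{2\pi i}\oint_{|u|=u_0}\varphi\{z(u)\}\frac{f_n'(u)}{f_n(u)}\,du .
\]
This converges in distribution to $\sum_{k\ge2}(kv_k\varphi_{2k}-kg_k\varphi_k)$. For (b), note that $-1\in\U$ and $z(-1)=0$, and that $c<1$ because $\kappa\ge1$. Hence $f_n(-1)=\det\hT\cdot N^p/(N)_p$ for large $n$. The variable $\log\Xi(-1)$ is $N(-v/2,v)$ with $v=\sum_{k\ge2}v_k$, and $\widehat v\xrightarrow{p}v$.
\end{proof}

For $\kappa=1$, part (b) has the same asymptotic centering and variance as the likelihood ratio test for normal data \citep{JiangYang2013}.

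\section{Sharpness of the ellipse and of the moment condition}\label{sec:sharp}
In this section $h=0$, and the variables have a common margin $F$ that is H\"older continuous: $|F(x)-F(y)|\le C|x-y|^\alpha$ for some $\alpha>0$. This covers all bounded densities and all GEV, generalized Pareto, and gamma distributions.

\begin{theorem}[The eigenvalues fill the ellipse]\label{thm:bulk}
Assume (M) with $h=0$ and a common H\"older continuous margin of finite variance. Define $\rho$ and $\kappa$ by \eqref{eq:rhokappa}. The empirical distribution of the $p$ eigenvalues of $\hL_m$ converges weakly in probability. If $\rho^2<\kappa$, the limit has mass $(1-1/c)_+$ at zero and the density
\begin{equation}\label{eq:density}
\frac{\kappa}{\pi c(\kappa-\rho^2)\{4\kappa|z|^2+(\kappa-\rho^2)^2(1-c)^2\}^{1/2}},\qquad z\in\El(\rho,\kappa,c).
\end{equation}
If $\rho^2=\kappa$, it is the Marchenko--Pastur law with ratio $c$, scaled by $\rho$. In both cases the set of nontrivial eigenvalues converges in probability to $\El(\rho,\kappa,c)$ in the Hausdorff distance. The spectral radius converges in probability to
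\[
|\rho|(1+c)+\sqrt{c/\kappa}\,(\kappa+\rho^2).
\]
\end{theorem}

The law \eqref{eq:density} is a rescaling of the one found by \citet{ABK2021} for Gaussian matrices.

\begin{theorem}[Finite variance is necessary]\label{thm:necessary}
Assume (M) with $h=0$, $c<1$, and a common H\"older continuous margin with $\E X_{11}^2=\infty$. Then $|\det\hL_m|^{1/p}\xrightarrow{p}\infty$. In particular, the spectral radius of $\hL_m$ diverges in probability.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:bulk}.

\section{Discussion}\label{sec:discussion}
Theorem~\ref{thm:correlation} suggests a simple display for a network with many sites. One plots the eigenvalues of $\hT$ together with $\El(1,\widehat\kappa,c_n)$. Under its assumptions, nontrivial eigenvalues that stay away from the ellipse are due to dependence, and their positions determine the corresponding population eigenvalues. Only the sample standard deviations and L-scales are needed to draw the ellipse.

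Theorem~\ref{thm:charpoly} concerns fixed data under random permutations. It therefore also describes the reference distribution of a permutation test. It does not require the scores to be Legendre weights or the data to be free of ties. Trimmed weights and mid-rank scores are covered whenever (C1)--(C4) hold.

Several questions remain open. We allow dependence only within a block of fixed size, and spatial dependence spread over all sites needs a different argument. For L-comoment matrices, Theorem~\ref{thm:comoment} assumes a common noise margin. With unequal margins we locate the eigenvalues of $\hT$, but we do not find their distribution inside the ellipse. We have not proved the necessity of finite variance for $c\ge1$. Finally, the limit theorems give no rate of convergence and no fluctuation law at the boundary, and their accuracy for short records has not been examined numerically.

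\section{Conclusion}\label{sec:conclusion}
We described the spectrum of sample L-comoment matrices when the dimension is proportional to the sample size. For independent variables with a common continuous margin of finite variance, the nontrivial eigenvalues approach an ellipse whose shape is set by the correlation between the two directions. A fixed dependent block with finite variances produces outliers above an explicit threshold. For the L-correlation matrix these results extend to unequal, uniformly square integrable margins and yield asymptotically normal test statistics. For a common H\"older continuous margin the ellipse is exact, and when $c<1$ so is the moment condition.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:factors}}\label{app:factors}
\emph{Step 1 (the ratios $q_l/q_0$).} The image of $\{|u|\le u_0\}$ is at a positive distance from $\El(\rho,\kappa,c)$. For some $s>\sqrt\kappa$ and all large $n$, its distance from $\El(\bar\rho,s^2,c_n)$ is therefore bounded below. Proposition~\ref{prop:laguerre} gives
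\begin{equation}\label{eq:qbound}
|q_l/q_0|\le Cs^{-l}\omega_l^{-1}.
\end{equation}
Fix $u\ne0$, and let $(y_l)_{l\ge0}$ be a subsequential limit of the ratios at $z(u)$. Then $y_0=1$ and $|y_l|\le C(s\sqrt c)^{-l}$. Put $\delta_l=y_l-uy_{l-1}$. The limit of \eqref{eq:recurrence} is $\delta_l=c\rho^2u\,\delta_{l+1}$. Since $|c\rho^2u|<s\sqrt c$, iteration gives $\delta_l=0$. Thus $q_l/q_0\to u^l$. The bound \eqref{eq:qbound} holds on every such disc, so the convergence is uniform by Vitali's theorem.

\emph{Step 2 (the case $k=0$).} With $\partial=d/dz$, definition \eqref{eq:Q} says that
$Q_S^{(0)}=z^{d-N}\prod_{j\notin S}(1-\rho_j\partial/N)\,z^{N-r}$. Substituting $\rho_j=\bar\rho+t_j$ gives
\begin{equation}\label{eq:psi}
\psi_S^{(0)}=\sum_{l=0}^{d-r}(-1)^le_l\,\frac{(N-r)_l}{N^l}\,\frac{q_{r+l}}{q_0},\qquad e_l=e_l(t_j:j\notin S).
\end{equation}
We have $|1+t\zeta|\le\exp(t\operatorname{Re}\zeta+t^2|\zeta|^2/2)$ and $|\sum_{j\notin S}t_j|=|\sum_{j\in S}t_j|\le C\sqrt r$. Cauchy's estimate therefore gives $|e_l|\le R^{-l}\exp(CR\sqrt r+CR^2)$ for every $R>0$. By \eqref{eq:qbound},
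\[
s^r\omega_r|\psi_S^{(0)}|\le Ce^{CR\sqrt r+CR^2}\sum_{l=0}^{d-r}(Rs)^{-l}\Bigl\{\frac{N^l}{(p-r)_l}\Bigr\}^{1/2}.
\]
If $r\le p/2$, then $(p-r)_l\ge\{p/(2e)\}^l$, and a large constant $R$ makes the terms decrease geometrically. If $r>p/2$, take $R=N^{1/4}$ and use $(p-r)_l\ge l!$ and $\sum_l(x^l/l!)^{1/2}\le\sqrt2\,e^x$. In both cases the right-hand side is at most $C\exp(Cr^{3/4})$. A slight decrease of $s$ absorbs this factor.

For fixed $r$, condition (C3) gives $\prod_{j\notin S}(1-t_j\zeta)\to e^{-\nu\zeta^2/2}$, locally uniformly in $\zeta$ and uniformly in $S$. Dominated convergence in \eqref{eq:psi} yields the stated limit.

\emph{Step 3 (induction on $k$).} Comparing coefficients shows that
\[
(N-r-k)Q_S^{(k+1)}=(z\partial+N-d-k)Q_S^{(k)},\qquad z\,\partial q_0=d\,q_0+p\bar\rho\,q_1 .
\]
Consequently,
\[
\psi_S^{(k+1)}=\frac N{N-r-k}\Bigl\{\Bigl(1+c_n\bar\rho\,\frac{q_1}{q_0}-\frac kN\Bigr)\psi_S^{(k)}+\frac{z\,\partial\psi_S^{(k)}}N\Bigr\}.
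\]
By Cauchy's estimate, $|z\,\partial\psi_S^{(k)}|$ is at most a constant times the supremum of $|\psi_S^{(k)}|$ over the image of a slightly larger disc. The prefactor is at most $r+k+1$, which is absorbed by another slight decrease of $s$. For fixed $r$ it tends to one. Both assertions follow.\qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
\emph{Step 1 (bounded independent entries).} We couple sampling without and with replacement, in the spirit of \citet{Hajek1961}. Fix $\delta\in(0,1)$. Round the entries of $\sqrt n\,a_j$ toward zero to the grid $K^{-1}\mathbb Z\cap[-K,K]$, subtract their mean, and call the result $x_j$. Define $y_j$ from $\sqrt n\,b_j$ in the same way, with a level $K'$. Then $\|x_j\|^2/n\le\min(\kappa_j,K^2)$ and $\|y_j\|^2/n\le1$. Put
\[
\kappa_j'=\frac{\|x_j\|^2\|y_j\|^2}{n^2},\qquad\rho_j'=\frac{x_j^\T y_j}n,\qquad
\epsilon_j=\Bigl\|a_j-\frac{x_j}{\sqrt n}\Bigr\|+K\Bigl\|b_j-\frac{y_j}{\sqrt n}\Bigr\|.
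\]
Each of $\|b_ja_j^\T-y_jx_j^\T/n\|_F$, $|\kappa_j^{1/2}-\kappa_j'^{1/2}|$, and $|\rho_j-\rho_j'|$ is at most $\epsilon_j$. By (C4) we can choose $K$, and then $K'$, so that $\limsup p^{-1}\sum_j\epsilon_j^2\le\delta$.

Independently for each $j$, draw $n$ pairs $(x_{ij},y_{ij})$ with replacement from the list $\{x_j(i),y_j(i)\}_{i\le n}$. The list takes a bounded number of values. The draws can therefore be matched with the list with $O(\sqrt n)$ expected mismatches. Putting the matched pairs in uniformly random order couples the draws with $\pi_j$. Define
\[
W_j'(i,i')=y_{ij}x_{i'j}/n\quad(i\ne i'),\qquad W_j'(i,i)=0 .
\]
The pairs $(W_j,W_j')$ are independent, and both matrices have mean zero and trace zero. The mismatches, the deleted diagonal, and $\rho_j\Pi/N$ have average squared norm $o(1)$. Hence
\begin{equation}\label{eq:coupling}
\limsup_n\frac1p\sum_j\E\|W_j-W_j'\|_F^2\le\delta .
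\end{equation}
The covariance operators of $W_j$ and $W_j'$ have norm at most $C(\kappa_j+\eta_j)/n^2$, with $C$ free of $\delta$. For $W_j$ this is Lemma~\ref{lem:cov}. For $W_j'$ it holds because only transposed entries are correlated.

\emph{Step 2 (comparison).} We have $\xi_1=0$. Let $r\ge2$, let $M$ have trace zero, and write $\D(M,M_2,\ldots,M_r)=\sum_e\tau(e)\prod_{l\ge2}M_l(e_l)$. By (D1) there are two kinds of nonzero coefficient. If $e$ contains a path, then $\tau(e)=\pm M(i,i')$, where $i$ and $i'$ are its ends. Otherwise $e$ is a system of cycles on a set $I$ of $r-1$ vertices, and
$\tau(e)=\pm\sum_{i\notin I}M(i,i)=\mp\sum_{i\in I}M(i,i)$. It follows that
\[
\sum_e\tau(e)^2\le C_rn^{r-2}\|M\|_F^2 .
\]
Define $\xi_r'$ from the $W_j'$. Replace one argument at a time, apply this bound with $M=W_j-W_j'$, and use orthogonality in $S$. We obtain
\[
\E(\xi_r-\xi_r')^2\le C_rn^{-r}\{p(\bar\kappa+\bar\eta)\}^{r-1}\sum_j\E\|W_j-W_j'\|_F^2 .
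\]
By \eqref{eq:coupling}, $\limsup\E(\xi_r-\xi_r')^2\le C_r\delta$, with $C_r$ free of $\delta$.

\emph{Step 3 (cumulants).} Consider the complete bipartite graph on the observations $i$ and the variables $j$. A directed simple cycle $\Gamma=(i_1,j_1,\ldots,i_k,j_k)$, $k\ge2$, has size $|\Gamma|=k$ and weight
$w(\Gamma)=n^{-k}\prod_ly_{i_lj_l}x_{i_{l+1}j_l}$, where $i_{k+1}=i_1$. By (D1),
\[
\sum_r(-u)^r\xi_r'=\sum\prod_\Gamma\{-u^{|\Gamma|}w(\Gamma)\},
\]
where the sum is over families of vertex-disjoint cycles. Let $\ell_k'$ be the coefficient of $u^k$ in the formal logarithm. It is a linear combination, with bounded coefficients, of products of weights of cycles of total size $k$. A single cycle has coefficient $-1$. Only products whose cycles have a connected union occur, because the sum factorizes when it is restricted to two vertex-disjoint collections of cycles.

Expand a joint cumulant of $\ell'_{k_1},\ldots,\ell'_{k_t}$, $t\ge2$, by multilinearity, and put $k_*=k_1+\cdots+k_t$. Each term is $O(n^{-k_*})$. The pairs $(x_{ij},y_{ij})$ are independent and centered. A term therefore vanishes unless the union of all its cycles is connected and every edge is used at least twice. The union then has at most $k_*$ edges. It contains a cycle, so it has at most $k_*$ vertices.

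Terms with fewer than $k_*$ vertices contribute $O(n^{-1})$ in total. If there are $k_*$ vertices, the union contains just one cycle and every edge is used exactly twice. Then $t=2$, and the term consists of one cycle paired with itself or with its reversal. There are $(n)_k(p)_k/k$ cycles of size $k$. Hence cumulants of order three or more, and covariances for $k_1\ne k_2$, tend to zero, while for $k\ge2$
\[
\Var(\ell_k')=\frac{c^k}k\Bigl\{\Bigl(\frac1p\sum_j\kappa_j'\Bigr)^k+\Bigl(\frac1p\sum_j\rho_j'^2\Bigr)^k\Bigr\}+o(1).
\]
By Step~1, (C1), and (C3), the right-hand side is $v_k+O(\sqrt\delta)+o(1)$.

\emph{Step 4 (identification).} Each $\xi_r$, $r\ge1$, has mean zero and, by \eqref{eq:variance}, bounded variance. Let $(\xi_r^\infty)$ be a subsequential limit in distribution, so that $\E\xi_r^\infty=0$ for $r\ge1$. Let $\ell_k^\infty$ be the coefficients of the formal logarithm of $\sum_r(-u)^r\xi^\infty_r$.

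Each $\ell_k'$ is a fixed polynomial in $\xi_1',\ldots,\xi_k'$ and is therefore tight. By Step~3 its mean is bounded. Along a further subsequence, the $\ell_k'$ converge to independent normal variables. By Step~2, these limits converge in distribution to the $\ell_k^\infty$ as $\delta\to0$. Thus $\ell_1^\infty=0$, and $(\ell_k^\infty)_{k\ge2}$ is distributed as $(\mu_k+g_k)_{k\ge2}$ for some constants $\mu_k$. Taking expectations coefficient by coefficient gives
\[
1=\exp\sum_{k\ge2}\Bigl(\mu_ku^k+\frac{v_k}2u^{2k}\Bigr)
\]
as formal power series. This determines the $\mu_k$ and identifies every subsequential limit with \eqref{eq:Xi}.\qed

\section{Proofs of Theorems~\ref{thm:bulk} and~\ref{thm:necessary}}\label{app:bulk}
In this appendix $A=(X_{ij}/\sqrt n)$, $B=(w_{m,R_{ij}}/\|w_m\|)$, and $L=A^\T B=\hL_m/(\sqrt n\|w_m\|)$. Singular values are denoted by $s_1\ge s_2\ge\cdots$. Fix $\epsilon_0=\min(c/4,1/16)$. Apply Theorem~\ref{thm:charpoly} with $a_j=b_j$, for which the ellipse is the interval with ends $(1\pm\sqrt c)^2$. It shows that the following hold with probability tending to one.
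\begin{enumerate}[label=(B\arabic*)]
\item $s_1(B)\le C$.
\item The last $\lfloor\epsilon_0n\rfloor$ columns of $B$ have least singular value at least $1/2$.
\item If $c<1$, then $s_p(B)\ge(1-\sqrt c)/2$.
\end{enumerate}
We also use the negative second moment identity \citep{TaoVu2010}. For a matrix of full row rank, $\sum_ls_l^{-2}=\sum_j\Delta_j^{-2}$, where $\Delta_j$ is the distance from row $j$ to the span of the other rows.

\subsection{Three estimates}
The first estimate is a version of the distance lemma of \citet{TaoVu2010}.

\begin{lemma}[Projection onto a subspace]\label{lem:proj}
Let $X$ have iid coordinates with distribution $F$. Suppose $\Pr(|X_1|\le K)\ge1/2$, and put $\sigma_K^2=\Var(X_1\mid|X_1|\le K)$. If $P$ is the orthogonal projection onto a fixed subspace of $\mathbb C^n$ of dimension $l$, then
$\Pr(\|PX\|\le\sigma_K\sqrt l/4)\le Ce^{-l/C}$, where $C$ depends only on $F$ and $K$.
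\end{lemma}
\begin{proof}
Let $I=\{i:|X_i|\le K\}$. By Chernoff's bound, $\sum_{i\in I}P_{ii}\ge l/4$ except with probability $e^{-l/16}$. Condition on such a set $I$ and on the coordinates outside it. Then $\|PX\|$ is a convex $1$-Lipschitz function of independent variables in $[-K,K]$, and its second moment is at least $\sigma_K^2l/4$. The inequality of \citet{Talagrand1995} bounds the probability of a deviation $t$ from the median by $4\exp\{-t^2/(16K^2)\}$. The median is therefore at least $\sigma_K\sqrt l/2-CK$, and the claim follows.
\end{proof}

\begin{lemma}[Least singular value]\label{lem:least}
Let $F$ be H\"older continuous. Suppose either that $z\ne0$ and the variance is finite, or that $z=0$ and $c<1$. Then $\Pr\{s_p(L-zI)\ge n^{-C}\}\to1$ for some $C$.
\end{lemma}
\begin{proof}
Fix $j$, and condition on all ranks and on all variables other than $j$. This determines every row of $L-zI$ except row $j$. Choose a unit vector $v$ annihilated by those rows. Then
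\[
\Delta_j\ge\|(L-zI)v\|=|A_j^\T Bv-zv_j| .
\]
Suppose that $\|Bv\|<n^{-4}$. For $z=0$ this is excluded by (B3). For $z\ne0$ it gives $\Delta_j\ge|z|/2$ for large $n$ on the event $\|A\|_F\le n$, whose probability tends to one.

Otherwise $|(Bv)_i|\ge n^{-9/2}$ for some $i$. The event $\Delta_j\le\epsilon$ then confines $X_{ij}$, given the rest of its column, to an interval of length at most $2n^5\epsilon$. The conditional law of $X_{ij}$ is $F$ restricted to the gap between the neighboring order statistics. This gap has $F$-measure at least $n^{-4}$, except with probability $n^{-3}$. In this case the probability of $\Delta_j\le\epsilon$ is therefore at most $n^{-3}+Cn^4(n^5\epsilon)^\alpha$. Take $\epsilon$ to be a large negative power of $n$, sum over $j$, and use $s_p\ge p^{-1/2}\min_j\Delta_j$.
\end{proof}

\begin{lemma}[Intermediate singular values]\label{lem:inter}
Let $F$ have mean zero and variance one, and let $z\ne0$. With probability tending to one, $s_{p-2k}(L-zI)\ge C^{-1}(k/n)^{3/2}$ for all $\sqrt n\le k\le\epsilon_0n$.
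\end{lemma}
\begin{proof}
Let $M$ consist of the first $p-k$ rows of $L-zI$. Fix $j\le p-k$, and put $S=\{1,\ldots,p-k\}\setminus\{j\}$. As in \citet{NguyenORourke2015}, we gain independence by deleting coordinate $j$. Let $\mathcal K$ be the space of $v\in\mathbb C^p$ such that
\[
v_j=0,\qquad zv_S=A_S^\T Bv,
\]
and $Bv$ is orthogonal to the first $\lfloor k/2\rfloor$ left singular vectors of $A_S$. Then $\dim\mathcal K\ge k/2$, and neither $\mathcal K$ nor $B\mathcal K$ depends on variable $j$.

Work on the event that (B1), (B2), and $\|A\|_F^2\le2p$ hold. For $v\in\mathcal K$ we have $|z|\|v_S\|\le(4p/k)^{1/2}\|Bv\|$. By (B1) and (B2), the last $k$ coordinates of $v$ have norm at most $2(\|Bv\|+C\|v_S\|)$. Hence $\|v\|\le C(n/k)^{1/2}\|Bv\|$, and $\dim B\mathcal K\ge k/2$.

The rows indexed by $S$ annihilate $\mathcal K$. With $P$ the projection onto $B\mathcal K$, the distance from row $j$ of $M$ to their span is at least
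\[
\sup_{v\in\mathcal K\setminus\{0\}}\frac{|A_j^\T Bv|}{\|v\|}\ge C^{-1}(k/n)^{1/2}\|PA_j\|.
\]
By Lemma~\ref{lem:proj} and a union bound, this is at least $C^{-1}k/n$ for all $j$ and $k$, with probability tending to one. The negative second moment identity gives $k\,s_{p-2k}(M)^{-2}\le Cp(n/k)^2$. Finally, $s_{p-2k}(L-zI)\ge s_{p-2k}(M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bulk}}
We may assume that $F$ has mean zero and variance one. Put $\varrho=\rho/\sqrt\kappa$. We use the Hermitization lemma \citep[Lemma~4.3]{BordenaveChafai2012}. Suppose that, for almost every $z$, the empirical singular value distribution of $L-zI$ converges in probability to a nonrandom law $\nu_z$, and that the logarithm is uniformly integrable in probability for these distributions. Then the eigenvalue distribution converges in probability to a nonrandom law determined by the $\nu_z$.

\emph{Step 1 (singular value distributions).} The variables $Y_{ij}=(2m-1)^{1/2}P_{m-1}\{F(X_{ij})\}$ are bounded and standardized, and their correlation with $X_{ij}$ is $\varrho$. Put $B'=(Y_{ij}/\sqrt n)$. By \eqref{eq:weights} and $\E\{R_{ij}/n-F(X_{ij})\}^2=O(n^{-1})$, we have $\E\|B-B'\|_F^2=O(1)$. Define $A'$ as $A$, with $X_{ij}$ truncated at a level $K$ and standardized. Then $p^{-1}\E\|A-A'\|_F^2\to0$ as $K\to\infty$, uniformly in $n$. Mirsky's inequality for the trace norm gives
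\[
\sum_l|s_l(L-zI)-s_l(A'^\T B'-zI)|\le\|A-A'\|_F\|B\|_F+\|A'\|_F\|B-B'\|_F .
\]
The matrix $A'^\T B'$ is a cross-covariance matrix with bounded iid pairs of entries. By \citet[Theorem~3.1]{BBD2021}, the normalized trace of every word in this matrix and its transpose converges almost surely. The limit is a polynomial in $c$ and the correlation of a pair, and it grows at most exponentially in the length of the word. The method of moments, followed by $K\to\infty$, gives laws $\nu_z$ for $L$ that depend only on $z$, $c$, and $\varrho$.

\emph{Step 2 (uniform integrability).} The mean singular value of $L-zI$ is at most $|z|+\|A\|_F\|B\|_F/p$, which is bounded in probability. This controls large values. For $z\ne0$, Lemma~\ref{lem:least} shows that the $O(\sqrt n)$ smallest singular values contribute $O(n^{-1/2}\log n)$ to the mean of the negative part of the logarithm. Lemma~\ref{lem:inter} controls the remaining small values, because $\log x$ is integrable at zero.

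\emph{Step 3 (identification).} Consider the Gaussian model in which $B$ and $Z$ have independent standard complex normal entries divided by $\sqrt n$, and $A=\varrho\overline B+(1-\varrho^2)^{1/2}Z$. Its laws $\nu_z$ are the same. Indeed, the limiting traces are sums over noncrossing pairings, and these pair each entry with a conjugated entry, so the real and complex calculations coincide.

Step~2 also applies to this model. If $|\varrho|<1$, the entries of $A$ given $B$ are independent nondegenerate normal variables, which supplies the bound needed in Lemma~\ref{lem:least}. The analogues of (B1), (B2), and Lemma~\ref{lem:proj} are standard for Gaussian matrices. If $|\varrho|=1$, the matrix is Hermitian and $s_p(L-zI)\ge|\operatorname{Im}z|$. The two models thus have the same nonrandom limit.

For $|\varrho|=1$ this limit is the Marchenko--Pastur law, up to sign. For $0\le\varrho<1$ and $c\le1$, put $a=1/c-1$. Theorem~1 of \citet{ABK2021} states that the mean eigenvalue distribution of $c^{-1}A^\T B$ converges to the density
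\[
\frac1{\pi(1-\varrho^2)\{4|z|^2+(1-\varrho^2)^2a^2\}^{1/2}}
\]
on the ellipse with center $\varrho(2+a)$ and semi-axes $(1\pm\varrho^2)\sqrt{1+a}$. For $c\ge1$ the same statement with $a=c-1$ applies to $BA^\T$, which has the same nonzero eigenvalues as $A^\T B$. Negative $\varrho$ is handled by a change of sign. Rescaling by \eqref{eq:weights} gives \eqref{eq:density}.

The continuous part of the limit has support $\El(\rho,\kappa,c)$. Together with Theorem~\ref{thm:comoment}, this gives the Hausdorff convergence and the limit of the spectral radius.\qed

\subsection{Proof of Theorem~\ref{thm:necessary}}
Write $|\det L|=\prod_j\Delta_j'$, where $\Delta_j'$ is the distance from row $j$ to the span of the earlier rows. Let $\mathcal K_j$ be the space of vectors $v$ with $v_j=0$ that are annihilated by those rows. Its dimension is at least $p-j$, and $B\mathcal K_j$ does not depend on variable $j$.

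Fix a large $K$. By (B3) and Lemma~\ref{lem:proj}, with probability tending to one,
\[
\Delta_j'\ge\frac{1-\sqrt c}8\,\sigma_K\Bigl(\frac{p-j}n\Bigr)^{1/2}\qquad\text{for all }j\le p-\sqrt n .
\]
The remaining $O(\sqrt n)$ distances are at least $n^{-C}$ by Lemma~\ref{lem:least}. Hence $|\det L|^{1/p}\ge\sigma_K/C'$ with probability tending to one, where $C'$ depends only on $c$. Since $\E X_{11}^2=\infty$, we have $\sigma_K\to\infty$ as $K\to\infty$.\qed

{\small
\begin{thebibliography}{99}
\bibitem[Akemann et~al.(2021)]{ABK2021} Akemann, G., Byun, S.-S., and Kang, N.-G. (2021). A non-Hermitian generalisation of the Marchenko--Pastur distribution: from the circular law to multi-criticality. \emph{Ann. Henri Poincar\'e} 22, 1035--1068.
\bibitem[Auffinger et~al.(2009)]{ABP2009} Auffinger, A., Ben Arous, G., and P\'ech\'e, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45, 589--610.
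\bibitem[Bai et~al.(1988)]{BSY1988} Bai, Z.~D., Silverstein, J.~W., and Yin, Y.~Q. (1988). A note on the largest eigenvalue of a large dimensional sample covariance matrix. \emph{J. Multivariate Anal.} 26, 166--168.
\bibitem[Bai and Yin(1993)]{BaiYin1993} Bai, Z.~D. and Yin, Y.~Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21, 1275--1294.
\bibitem[Bai and Zhou(2008)]{BaiZhou2008} Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 425--442.
\bibitem[Baik et~al.(2005)]{BBP2005} Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.
\bibitem[Baik and Silverstein(2006)]{BaikSilverstein2006} Baik, J. and Silverstein, J.~W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 1382--1408.
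\bibitem[Bandeira et~al.(2017)]{BLR2017} Bandeira, A.~S., Lodhia, A., and Rigollet, P. (2017). Mar\v cenko--Pastur law for Kendall's tau. \emph{Electron. Commun. Probab.} 22.
\bibitem[Bao et~al.(2015)]{BaoEtAl2015} Bao, Z., Lin, L.-C., Pan, G., and Zhou, W. (2015). Spectral statistics of large dimensional Spearman's rank correlation matrix and its application. \emph{Ann. Statist.} 43, 2588--2623.
\bibitem[Bhattacharjee et~al.(2021)]{BBD2021} Bhattacharjee, M., Bose, A., and Dey, A. (2021). Joint convergence of sample cross-covariance matrices. arXiv:2103.11946.
\bibitem[Bordenave and Chafa\"i(2012)]{BordenaveChafai2012} Bordenave, C. and Chafa\"i, D. (2012). Around the circular law. \emph{Probab. Surv.} 9, 1--89.
\bibitem[Bordenave et~al.(2022)]{BCG2022} Bordenave, C., Chafa\"i, D., and Garc\'ia-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182, 1163--1181.
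\bibitem[Chebana and Ouarda(2007)]{ChebanaOuarda2007} Chebana, F. and Ouarda, T.~B.~M.~J. (2007). Multivariate L-moment homogeneity test. \emph{Water Resour. Res.} 43, W08406.
\bibitem[Diaconis(1988)]{Diaconis1988} Diaconis, P. (1988). \emph{Group Representations in Probability and Statistics}. Institute of Mathematical Statistics.
\bibitem[Dong et~al.(2025)]{DongHanYao2025} Dong, Z., Han, F., and Yao, J. (2025). Spectral analysis of large dimensional Chatterjee's rank correlation matrix. arXiv:2510.07262.
\bibitem[Elamir and Seheult(2004)]{ElamirSeheult2004} Elamir, E.~A.~H. and Seheult, A.~H. (2004). Exact variance structure of sample L-moments. \emph{J. Statist. Plann. Inference} 124, 337--359.
\bibitem[Fran\c cois and Garc\'ia-Zelada(2023)]{FrancoisGZ2023} Fran\c cois, Q. and Garc\'ia-Zelada, D. (2023). Asymptotic analysis of the characteristic polynomial for the elliptic Ginibre ensemble. arXiv preprint.
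\bibitem[H\'ajek(1961)]{Hajek1961} H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32, 506--523.
\bibitem[Hoeffding(1948)]{Hoeffding1948} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem[Hoeffding(1963)]{Hoeffding1963} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem[Hosking(1990)]{Hosking1990} Hosking, J.~R.~M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. \emph{J. Roy. Statist. Soc. Ser. B} 52, 105--124.
\bibitem[Hosking and Wallis(1997)]{HoskingWallis1997} Hosking, J.~R.~M. and Wallis, J.~R. (1997). \emph{Regional Frequency Analysis}. Cambridge University Press.
\bibitem[Jiang and Yang(2013)]{JiangYang2013} Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. \emph{Ann. Statist.} 41, 2029--2074.
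\bibitem[Marcus et~al.(2015)]{MSS2015} Marcus, A.~W., Spielman, D.~A., and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 327--350.
\bibitem[Nguyen and O'Rourke(2015)]{NguyenORourke2015} Nguyen, H.~H. and O'Rourke, S. (2015). The elliptic law. \emph{Int. Math. Res. Not.} 2015, 7620--7689.
\bibitem[O'Rourke and Renfrew(2014)]{ORourkeRenfrew2014} O'Rourke, S. and Renfrew, D. (2014). Low rank perturbations of large elliptic random matrices. \emph{Electron. J. Probab.} 19.
\bibitem[Seenoi and Park(2026)]{SeenoiPark2026} Seenoi, P. and Park, J.-S. (2026). Exact covariance structure and efficient computation for L-comoments. arXiv preprint, October 2026.
\bibitem[Serfling and Xiao(2007)]{SerflingXiao2007} Serfling, R. and Xiao, P. (2007). A contribution to multivariate L-moments: L-comoment matrices. \emph{J. Multivariate Anal.} 98, 1765--1781.
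\bibitem[Talagrand(1995)]{Talagrand1995} Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 73--205.
\bibitem[Tao and Vu(2010)]{TaoVu2010} Tao, T. and Vu, V. (2010). Random matrices: universality of ESDs and the circular law (with an appendix by M.~Krishnapur). \emph{Ann. Probab.} 38, 2023--2065.
\end{thebibliography}
}
\end{document}
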